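\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,url}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\title{A Short Proof of the Unified Bellman Optimality Principle\\
for Reward Maximization and Empowerment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Empowerment rewards an agent for the information that its actions carry about the next state. Leibfried, Pascual-D\'iaz and Grau-Moya showed that combining this signal with an extrinsic reward leads to a Bellman optimality principle: optimal values exist, they are the only fixed point of a generalized Bellman operator, and they are attained by a softmax policy coupled to its own inverse dynamics. We give a short, self-contained proof of the full statement. A single Bellman step reduces to maximizing an explicit continuous function on a compact set. One chain of inequalities then yields an optimal policy and the Bellman equation together. The proof uses no fixed-point theorem, no limit of operator iterates, no Lagrange multipliers and no Blahut-Arimoto iteration. The convergence guarantees for value iteration are recovered afterwards with their original constants.
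\end{abstract}

\section{Introduction}

In reinforcement learning (RL), Bellman's optimality principle turns the search for a good long-term behavior into a one-step problem at each state. Its standard proof obtains a solution of the Bellman equation from Banach's theorem and then verifies that this solution is the optimal value~\cite{Blackwell1965,Denardo1967}.

Empowerment measures how much control an agent has, through the mutual information between its actions and the states that follow~\cite{Klyubin2005}. Tiomkin and Tishby~\cite{Tiomkin2017} derived a Bellman-type recursion and self-consistent equations for accumulating this information over time. Leibfried, Pascual-D\'iaz and Grau-Moya~\cite{Leibfried2019} established an optimality principle for its discounted combination with an extrinsic reward. Their formulation has since served as the model for a Bellman equation for plasticity~\cite{Lucas2026}.

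The proof of the main theorem of~\cite{Leibfried2019} passes through three propositions and five lemmas. General dynamic programming arguments offer shorter routes, but they too contain steps that can be dropped. We present a proof without these steps. The results are those of~\cite{Leibfried2019} and the tools are classical, so our contribution is the economy of the argument (Section~\ref{sec:relation} gives credits and a comparison). Specifically, we provide:
\begin{itemize}
\item a direct solution of one Bellman step, valid also when some actions have probability zero,
\item one chain of inequalities that proves both optimality of a policy and the Bellman equation,
\item short derivations of the convergence rates for the outer and inner loops of value iteration.
\end{itemize}

\section{Background}

\subsection{Reinforcement Learning}

As in~\cite{Leibfried2019}, we consider a Markov decision process (MDP) with finite sets of states $\cS$ and actions $\cA$, transition probabilities $\cP(s'|s,a)$, bounded rewards $\cR(s,a)$ and a discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns a distribution $\pi(\cdot|s)$ on $\cA$ to each state. Value vectors $V\in\mathbb{R}^{\cS}$ are compared entry by entry, and $V+c$ adds the scalar $c$ to every entry. Expectations, and sums weighted by probabilities, run over outcomes of positive probability only. We set $\log 0=-\infty$ and $\exp(-\infty)=0$.

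\subsection{Empowerment}

In state $s$, a policy $\pi$ induces a joint law of action and successor, and a law of the successor:
\[
\mu_\pi(a,s'|s):=\pi(a|s)\cP(s'|s,a),\qquad \nu_\pi(s'|s):=\sum_a\mu_\pi(a,s'|s).
\]
An \emph{inverse model} $q$ assigns a distribution $q(\cdot|s',s)$ on $\cA$ to each pair of states. It is a \emph{posterior} of $\pi$ if it obeys Bayes' rule, $\nu_\pi(s'|s)\,q(a|s',s)=\mu_\pi(a,s'|s)$. Posteriors of $\pi$ differ only where $\nu_\pi=0$, which affects no expectation under $\mu_\pi$. We write $p_\pi$ for the one that is uniform there. The expectation of $\log(p_\pi/\pi)$ under $\mu_\pi$ is the mutual information $H(A|s)-H(A|S',s)$, and its maximum over $\pi$ is the one-step empowerment of $s$.

We need a single fact from information theory~\cite{Cover2006}.

\begin{proposition}{Gibbs' Inequality.}
\label{prop:gibbs}
Let $x$ be a probability vector and $y$ a nonnegative vector with sum $Y$. Then $\sum_i x_i\log(y_i/x_i)\le\log Y$. If $Y>0$, equality holds exactly when $x=y/Y$.
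\end{proposition}

\textbf{Proof.} If $Y=0$, both sides are $-\infty$. Otherwise $\log u\le u-1$, which is strict for $u\neq1$, gives
\[
\sum_{i:\,x_i>0}x_i\log\frac{y_i}{Yx_i}\;\le\;\sum_{i:\,x_i>0}\frac{y_i}{Y}-1\;\le\;0 .
\]
The first step is tight exactly when $y/Y=x$ on the support of $x$, and the second exactly when $y$ vanishes off that support. \hfill$\square$

\section{Motivation: Starting from the Values of Policies}

For weights $\alpha,\beta\ge0$, the objective of~\cite{Leibfried2019} gives a policy the value
\begin{equation}
\label{eq:objective}
V^\pi(s):=\E_{\pi,\cP}\left[\sum_{t=0}^\infty\gamma^t\left(\alpha\cR(s_t,a_t)+\beta\log\frac{p_\pi(a_t|s_{t+1},s_t)}{\pi(a_t|s_t)}\right)\,\middle|\,s_0=s\right].
\end{equation}
For fixed $\pi$, the term in parentheses almost surely takes one of finitely many real values, so the series converges absolutely and may be averaged term by term. The associated one-step operators are
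\begin{gather}
\label{eq:operator}
B_{q,\pi}V(s):=\E_{\mu_\pi(a,s'|s)}\left[\alpha\cR(s,a)+\beta\log\frac{q(a|s',s)}{\pi(a|s)}+\gamma V(s')\right],\\
B_\pi:=B_{p_\pi,\pi},\qquad B_\star V(s):=\sup_{q,\pi}B_{q,\pi}V(s).
\end{gather}
The logarithmic terms are omitted when $\beta=0$. Note that $B_{q,\pi}V(s)$ may be $-\infty$, whereas $B_\pi V(s)$ is finite. With $\eta:=\alpha\max_{s,a}|\cR(s,a)|+\beta\log|\cA|$, the definitions give three facts:
\begin{gather}
\label{eq:eval}
V^\pi=B_\pi V^\pi,\\
\label{eq:shift}
U\le W+c\quad\Longrightarrow\quad B_{q,\pi}U\le B_{q,\pi}W+\gamma c,\\
\label{eq:bound}
\|V^\pi\|_\infty\le\frac{\eta}{1-\gamma}.
\end{gather}
The first comes from splitting off the term $t=0$ in Equation~\eqref{eq:objective}. The second holds because $V$ enters Equation~\eqref{eq:operator} only as $\gamma$ times an average. The third holds because $H(A|s)$ and $H(A|S',s)$ both lie in $[0,\log|\cA|]$, the upper bound being Proposition~\ref{prop:gibbs} with $y\equiv1$.

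By Equation~\eqref{eq:bound}, the vector
\[
V^\star(s):=\sup_\pi V^\pi(s)
\]
is finite. A candidate for the fixed point is thus already at hand and need not be constructed. Two obstacles remain. Different states might require different policies to approach the supremum, and within each step the best $q$ and the best $\pi$ depend on each other.

\section{A Direct Proof of the Unified Optimality Principle}

Here is the principle of~\cite{Leibfried2019} (Equations (7) to (9) there) that this section proves. The optimal values satisfy
\begin{equation}
\label{eq:recursion}
\begin{split}
V^\star(s)&=\max_\pi V^\pi(s)=\max_{q,\pi}B_{q,\pi}V^\star(s)\\
&=\beta\log\sum_a\exp\left(\frac\alpha\beta\cR(s,a)+\E_{\cP(s'|s,a)}\left[\log q^\star(a|s',s)+\frac\gamma\beta V^\star(s')\right]\right),
\end{split}
\end{equation}
where $q^\star$ is a posterior of an optimal policy $\pi^\star$, and this policy has the softmax form
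\begin{equation}
\label{eq:policy}
\pi^\star(a|s)=\exp\left(\frac\alpha\beta\cR(s,a)+\E_{\cP(s'|s,a)}\left[\log q^\star(a|s',s)+\frac\gamma\beta V^\star(s')\right]-\frac1\beta V^\star(s)\right).
\end{equation}
The formulas that divide by $\beta$ concern $\beta>0$. Section~\ref{sec:existence} contains the proof. Section~\ref{sec:iteration} treats computation, Section~\ref{sec:example} gives an example, and Section~\ref{sec:relation} discusses earlier proofs.

\subsection{Existence and Uniqueness of Optimal Values}
\label{sec:existence}

\begin{theorem}{The Unified Optimality Principle.}
\label{theo:main}
Let $\alpha,\beta\ge0$. There is a policy $\pi^\star$ with $V^{\pi^\star}=V^\star$, and $V^\star$ is the only fixed point of $B_\star$. If $\beta>0$, every such policy, together with any posterior $q^\star$ of it, satisfies Equations~\eqref{eq:recursion} and~\eqref{eq:policy}.
\end{theorem}

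\textbf{Proof.} By Proposition~\ref{prop:step} below, there is a policy $\pi^\star$ with $B_{\pi^\star}V^\star=B_\star V^\star$. Let
\[
\delta:=\max_s\big(V^\star(s)-V^{\pi^\star}(s)\big)\ge0
\]
be its largest loss. Every policy $\pi$ satisfies $V^\pi\le V^\star\le V^{\pi^\star}+\delta$, so Equations~\eqref{eq:eval} and~\eqref{eq:shift} give
\begin{equation}
\label{eq:chain}
\boxed{\;V^\pi=B_\pi V^\pi\;\le\;B_\pi V^\star\;\le\;B_\star V^\star=B_{\pi^\star}V^\star\;\le\;B_{\pi^\star}V^{\pi^\star}+\gamma\delta=V^{\pi^\star}+\gamma\delta.\;}
\end{equation}
Taking the supremum over $\pi$ yields $V^\star\le B_\star V^\star\le V^{\pi^\star}+\gamma\delta$. Hence $\delta\le\gamma\delta$, so $\delta=0$ and $V^\star=B_\star V^\star=V^{\pi^\star}$.

For uniqueness, put $c=\|U-W\|_\infty$ in Equation~\eqref{eq:shift} and maximize over $(q,\pi)$. By symmetry in $U$ and $W$,
\begin{equation}
\label{eq:contraction}
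\|B_\star U-B_\star W\|_\infty\le\gamma\|U-W\|_\infty ,
\end{equation}
so any two fixed points coincide.

Finally, let $\pi^\star$ be any policy with value $V^\star$ and let $q^\star$ be a posterior of it. Equation~\eqref{eq:eval} gives $B_{q^\star,\pi^\star}V^\star=V^\star=B_\star V^\star$. The second part of Proposition~\ref{prop:step}, with $V=V^\star$, then gives Equations~\eqref{eq:recursion} and~\eqref{eq:policy}. \hfill$\square$

It remains to solve a single step. Fix $V$ and $s$, drop $s$ from the notation for distributions, and put $Q(a):=\alpha\cR(s,a)+\gamma\E_{\cP(s'|a)}[V(s')]$. For $\beta>0$, define
\begin{equation}
\label{eq:weights}
w_q(a):=e^{Q(a)/\beta}\prod_{s':\,\cP(s'|a)>0}q(a|s')^{\cP(s'|a)},\qquad Z_q:=\sum_a w_q(a).
\end{equation}
For $V=V^\star$ and $q=q^\star$, the weights $w_q(a)$ are the summands in Equation~\eqref{eq:recursion}.

\begin{proposition}{Solving One Bellman Step.}
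\label{prop:step}
For every $V$ there is a policy $\pi$ with $B_\pi V=B_\star V$. If $\beta>0$ and $B_{q,\pi}V=B_\star V$, then $q$ is a posterior of $\pi$, and at each state $\pi=w_q/Z_q$ and $B_\star V(s)=\beta\log Z_q$.
\end{proposition}

\textbf{Proof.} The value $B_{q,\pi}V(s)$ involves only $\pi(\cdot|s)$ and $q(\cdot|\cdot,s)$, so we may treat each state separately. If $\beta=0$, play an action that maximizes $Q$. If $\beta>0$, Gibbs' inequality gives
\begin{equation}
\label{eq:softmax}
B_{q,\pi}V(s)=\beta\sum_a\pi(a)\log\frac{w_q(a)}{\pi(a)}\le\beta\log Z_q .
\end{equation}
All exponents $\cP(s'|a)$ in Equation~\eqref{eq:weights} are positive, so $Z_q$ is continuous on the compact set of inverse models. It is positive for uniform $q$ and therefore attains a positive maximum. By the equality case, the maximizing pairs are exactly those in which $q$ maximizes $Z_q$ and $\pi=w_q/Z_q$. In particular they exist, and their value is $\beta\log Z_q$.

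Since $\sum_{a,s'}\nu_\pi(s')q(a|s')=1$, Gibbs' inequality also gives, for every pair,
\begin{equation}
\label{eq:bayes}
B_{q,\pi}V(s)-B_\pi V(s)=\beta\sum_{a,s'}\mu_\pi(a,s')\log\frac{\nu_\pi(s')q(a|s')}{\mu_\pi(a,s')}\le0 .
\end{equation}
For a maximizing pair this must be an equality. Thus $B_\pi V(s)=B_\star V(s)$ and $\nu_\pi q=\mu_\pi$. \hfill$\square$

This completes the proof of Theorem~\ref{theo:main}. Nothing below is needed for it.

\subsection{Convergence of Value Iteration}
\label{sec:iteration}

The guarantees of~\cite{Leibfried2019} for computing $V^\star$ follow from the same formulas. We first record the form of $B_\star$ found in the preceding proof.

\begin{corollary}{The Bellman Operator without Policies.}
\label{cor:operator}
If $\beta>0$, then $B_\star V(s)=\beta\log\max_q Z_q$.
\end{corollary}

Value iteration applies $B_\star$ repeatedly in an outer loop and carries out the maximization in an inner loop. The next two statements correspond to Theorem~2 and Proposition~3 of~\cite{Leibfried2019}.

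\begin{theorem}{Convergence of the Outer Loop.}
\label{theo:outer}
Let $0<\epsilon<\eta/(1-\gamma)$, $V_0=0$ and $V_{i+1}=B_\star V_i$. Then $\|V^\star-V_i\|_\infty\le\epsilon$ for all $i\ge\big\lceil\log_\gamma\frac{\epsilon(1-\gamma)}{\eta}\big\rceil$.
\end{theorem}

\textbf{Proof.} Since $V^\star=B_\star V^\star$, Equations~\eqref{eq:contraction} and~\eqref{eq:bound} give $\|V^\star-V_i\|_\infty\le\gamma^i\|V^\star\|_\infty\le\gamma^i\eta/(1-\gamma)\le\epsilon$. \hfill$\square$

\begin{proposition}{Convergence of the Inner Loop.}
\label{prop:inner}
Let $\beta>0$ and fix $V$ and $s$. Starting from $\pi_0$ with full support, run the Blahut-Arimoto updates $q_m:=p_{\pi_m}$ and $\pi_{m+1}:=w_{q_m}/Z_{q_m}$. Then for all $M\ge1$,
\[
0\le B_\star V(s)-B_{q_{M-1},\pi_M}V(s)\le\frac{\beta}{M}\max_a\log\frac1{\pi_0(a)},
\]
and $(q_m,\pi_m)$ converges to a maximizing pair. Each update takes $\mathcal{O}(|\cS||\cA|)$ operations.
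\end{proposition}

The proof is Arimoto's telescoping argument~\cite{Arimoto1972}, written out in Appendix~\ref{app:inner}.

\textbf{Remark.} \emph{Theorems~\ref{theo:main} and~\ref{theo:outer} also hold for countably many states, with bounded rewards and bounded value vectors. Appendix~\ref{app:countable} lists the changes.}

\subsection{Boundary Solutions in a One-State Example}
\label{sec:example}

Take one state, two actions $a_0$ and $a_1$ with rewards $0$ and $1$, and $\alpha=\beta=1$. Then $Z_q=e^{\gamma V}\big(q(a_0)+e\,q(a_1)\big)$ is largest at $q(a_1)=1$. Hence $B_\star V=1+\gamma V$ and $V^\star=1/(1-\gamma)$. The optimal policy never plays $a_0$ despite its softmax form, so a proof has to cover the boundary of the simplex.

The policy that always plays $a_0$, with its posterior and its value $0$, also solves Equation~\eqref{eq:policy} and the last line of Equation~\eqref{eq:recursion}. Uniqueness therefore refers to the fixed point of $B_\star$, and does not hold for these two equations alone.

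\subsection{Relation to Existing Proofs}
\label{sec:relation}

Our argument relates to earlier ones as follows (see also Table~\ref{tab:comparison}).
\begin{itemize}
\item \emph{The original proof}~\cite{Leibfried2019} evaluates each pair $(q,\pi)$ by iterating $B_{q,\pi}$, solves one step by Lagrange multipliers and a Blahut-Arimoto analysis, and compares values by induction. It infers a one-step maximizer from boundedness (Lemma~4 there) and starts its last part from a pair that is optimal at all states at once (Appendix~A.3 there). Proposition~\ref{prop:step} and Equation~\eqref{eq:chain} prove these two attainment claims.

\item \emph{The contraction proof} of Blackwell and Denardo~\cite{Blackwell1965,Denardo1967} has concise recent versions in~\cite{Light2023,Sargent2024}. It applies here if one eliminates $q$ by Equation~\eqref{eq:bayes} and regards $\pi(\cdot|s)$ as the action. One then obtains greedy policies from the continuity of mutual information, produces a fixed point by Banach's theorem, shows by iteration that no policy exceeds it, and shows that a greedy policy attains it. Equation~\eqref{eq:softmax} is still needed for the softmax form. The chain~\eqref{eq:chain} replaces Banach's theorem and both verifications, using only facts that this route needs as well. The theory of regularized MDPs in~\cite{Geist2019} also follows this route, but assumes a strongly convex regularizer. That assumption fails in Section~\ref{sec:example}, where the mutual information vanishes identically.

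\item \emph{The supremum proof} for ordinary MDPs, as in Szepesv\'ari's notes~\cite{Szepesvari}, is the closest to ours. We take from it the idea of choosing a policy that is greedy for the supremum of policy values. That proof goes on to iterate $V^\star\le B_{\pi^\star}V^\star$ and uses the convergence of the iterates to $V^{\pi^\star}$. We remove the induction and the convergence statement by bounding the largest loss by $\gamma$ times itself. This device is familiar from error bounds for greedy policies~\cite{Singh1994}, where the Bellman equation is taken as known. Here it proves that equation.

\item \emph{The one-step problem} is a channel capacity problem with input costs. Equations~\eqref{eq:softmax} and~\eqref{eq:bayes} are the two partial maximizations of Arimoto and Blahut~\cite{Arimoto1972,Blahut1972}, and Corollary~\ref{cor:operator} is the resulting capacity formula. Maximizing over $\pi$ first leaves a function whose continuity is evident even on the boundary.
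\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Ingredient & Original & Contraction & Supremum & This paper\\
\midrule
Lagrange multipliers & yes & no & no & no\\
Blahut-Arimoto convergence & yes & no & no & no\\
Continuity of mutual information & no & yes & yes & no\\
Fixed-point theorem for $B_\star$ & no & yes & no & no\\
Limit of operator iterates & yes & yes & yes & no\\
\bottomrule
\end{tabular}
\caption{Ingredients in Proofs of Theorem~\ref{theo:main}. The two middle columns describe the general arguments applied after eliminating $q$. All four routes need Gibbs' inequality, the attainment of a one-step maximum, and Equations~\eqref{eq:eval} and~\eqref{eq:shift}.}
\label{tab:comparison}
\end{table}

\section{Conclusion}

The optimality principle for reward maximization and empowerment follows from Gibbs' inequality, the extreme value theorem and one chain of inequalities. The mutual dependence of policy and inverse model is settled within a single step by maximizing $Z_q$. The infinite horizon is settled by the observation that a loss which is at most $\gamma$ times itself must vanish. Iterative schemes are needed only to compute the solution.

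\appendix

\section{Supplementary Analysis}

\subsection{Proof of Proposition~\ref{prop:inner}}
\label{app:inner}

\textbf{Proof.} Write $\nu_m:=\nu_{\pi_m}$ and $D(x\|y):=\sum_i x_i\log(x_i/y_i)$. For probability vectors, Proposition~\ref{prop:gibbs} says that $D(x\|y)\ge0$, with equality only if $x=y$. If $\pi_m$ has full support, then $q_m(a|s')>0$ whenever $\cP(s'|a)>0$, so $\pi_{m+1}$ has full support too. Equations~\eqref{eq:softmax} and~\eqref{eq:bayes} give
\[
\beta\log Z_{q_m}=B_{q_m,\pi_{m+1}}V(s)\le B_{q_{m+1},\pi_{m+1}}V(s)\le\beta\log Z_{q_{m+1}} .
\]
The gaps $g_m:=\log(\max_qZ_q/Z_{q_m})$ are thus nonnegative and nonincreasing, and the quantity to be bounded is $\beta g_{M-1}$.

\emph{Rate.} Let $(\hat q,\hat\pi)$ be any maximizing pair and $\hat\nu:=\nu_{\hat\pi}$. By Proposition~\ref{prop:step}, $\hat\pi=w_{\hat q}/Z_{\hat q}$ and $\hat q$ is a posterior of $\hat\pi$. For $\hat\pi(a)>0$, these two properties give two expressions for the same ratio:
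\[
g_m+\log\frac{\hat\pi(a)}{\pi_{m+1}(a)}
=\log\frac{w_{\hat q}(a)}{w_{q_m}(a)}
=\log\frac{\hat\pi(a)}{\pi_m(a)}-\sum_{s'}\cP(s'|a)\log\frac{\hat\nu(s')}{\nu_m(s')} .
\]
Averaging over $a\sim\hat\pi$ yields
\begin{equation}
\label{eq:telescope}
g_m+D(\hat\pi\|\pi_{m+1})=D(\hat\pi\|\pi_m)-D(\hat\nu\|\nu_m)\le D(\hat\pi\|\pi_m).
\end{equation}
Summing over $m<M$ gives $Mg_{M-1}\le D(\hat\pi\|\pi_0)\le\max_a\log(1/\pi_0(a))$, which is the stated bound.

\emph{Convergence of $\pi_m$.} Let $\hat q$ be the limit of a convergent subsequence of $(q_m)$. Since $g_m\to0$ and $w_q$ is continuous, $\hat q$ maximizes $Z_q$, and $\pi_{m+1}\to\hat\pi:=w_{\hat q}/Z_{\hat q}$ along that subsequence. So $(\hat q,\hat\pi)$ is a maximizing pair. By Equation~\eqref{eq:telescope}, $D(\hat\pi\|\pi_m)$ is nonincreasing. It tends to $0$ along a subsequence and hence along the whole sequence. Every cluster point $\pi'$ of $(\pi_m)$ then has $D(\hat\pi\|\pi')=0$, so $\pi_m\to\hat\pi$.

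\emph{Convergence of $q_m$.} At successors with $\hat\nu(s')>0$, Bayes' rule gives $q_m(\cdot|s')\to p_{\hat\pi}(\cdot|s')$. At successors that no action can reach, both are uniform. No other case occurs. Indeed, if $\hat\nu(s')=0<\cP(s'|a)$, then $\nu_m(s')\to0$, and since $Z_{q_m}$ is bounded and $\nu_m\le1$,
\[
\frac{\pi_{m+1}(a)}{\pi_m(a)}=\frac{e^{Q(a)/\beta}}{Z_{q_m}}\prod_{u:\,\cP(u|a)>0}\left(\frac{\cP(u|a)}{\nu_m(u)}\right)^{\cP(u|a)}\longrightarrow\infty ,
\]
which contradicts $0<\pi_m(a)\le1$. Hence $(q_m,\pi_m)$ converges, necessarily to $(\hat q,\hat\pi)$.

Finally, an update visits each pair $(a,s')$ a bounded number of times, which gives the operation count. \hfill$\square$

\subsection{Countable State Spaces}
\label{app:countable}

Let $\cS$ be countable, $\cA$ finite and $\cR$ bounded, and let the operators act on bounded vectors. The proofs of Theorems~\ref{theo:main} and~\ref{theo:outer} carry over with the following changes.
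\begin{itemize}
\item Maxima over states become suprema.
\item Averaging Equation~\eqref{eq:objective} term by term is justified by $\E_{\mu_\pi}|\log(p_\pi/\pi)|\le H(A|S',s)+H(A|s)\le2\log|\cA|$.
\item Proposition~\ref{prop:gibbs} holds for countable index sets with $Y<\infty$ by the same proof, because the upper bounds $y_i/Y-x_i$ on the terms are summable.
\item The product in Equation~\eqref{eq:weights} has continuous factors in $[0,1]$, so it is the infimum of its partial products. Hence $Z_q$ is upper semicontinuous, and it still attains its maximum on the compact product of simplices.
\end{itemize}

\end{document}
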